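# The Price of Clustering Arms Online: Limits of Cluster-Aware Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the clustering step of the CS-LB algorithm of Yang, Xie and Lian can be improved. CS-LB splits $N$ arms into $K$ clusters of rank at most $l$ and has regret $\widetilde O(l\sqrt{KT})$. It needs all arms in advance and guarantees only $K\le\lceil N/l\rceil$. Let $K^*$ be the smallest possible number of clusters.

When arms arrive online, we show that the optimal ratio $K/K^*$ is $\widetilde\Theta(l)$. A randomized rule achieves $O(l\log^2N)$, and every rule loses $\Omega(l/\log l)$ on some sequence of polynomially many arms. Deterministic rules lose $\Omega(l^{3/2}/\log l)$. Consequently CS-LB extends to arriving arms with regret $\widetilde O(l^{3/2}\sqrt{K^*T})$, and no online clustering rule removes the extra factor $\sqrt l$.

When arms are known in advance, no polynomial-time warm-up guarantees fewer than $(1-\varepsilon)N/l$ clusters unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even if $K^*$ and $l$ are at most $N^\varepsilon$.

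## 1 Introduction

Optimistic algorithms for $d$-dimensional linear bandits spend order $d^2$ time per update [2]. A sketch with $l$ rows is cheaper [3], but the directions it discards can cause linear regret [4].

CS-LB [1] avoids this loss by partitioning the arms into clusters of rank at most $l$, so that each cluster's sketch is exact. Its regret bound then depends on the geometry of the arms only through the number of clusters. Two questions remain. Can the clusters be formed while new arms keep arriving, a case of the varying arm sets that [1] leaves to future work? And can a better warm-up find substantially fewer clusters?

We answer both questions.

- **Optimal Online Clustering.** The competitive ratio of online rank-$l$ clustering is $\widetilde\Theta(l)$ (Theorems 5.1 and 5.2). The lower bound allows randomness and unlimited computation. It stays polynomial if the rule is given $l^{1-\varepsilon}$ extra sketch rows.
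- **Necessity of Randomness.** Every deterministic rule has ratio $\widetilde\Omega(l^{3/2})$ (Theorem 5.3).
- **Regret with Arriving Arms.** Not knowing the arms in advance costs CS-LB a factor $\widetilde\Theta(\sqrt l)$ in the worst case. The lower bound is on its actual regret (Theorem 5.4).
- **Computational Limit.** The trivial count $N/l$ cannot be improved even by a factor $1-\varepsilon$ in polynomial time. In particular, Hyperplane Cover is hard to approximate within $N^{1-\varepsilon}$ (Theorem 5.5).

## 2 Related Work

**Sketching Bandits.** SOFUL [3] keeps one sketch of fixed size, and DBSLinUCB [4] lets the size grow. CS-LB [1] and its successor [5] keep an exact low-rank representation in each cluster. We study the partition problem underlying this approach.

**Covering by Subspaces.** For $d=l+1$, computing $K^*$ is Hyperplane Cover in projective form. The case $l=2$ is NP-hard [6], and was recently shown to be NP-hard to approximate within any constant [7]. For fixed $l$, greedy set cover achieves $1+\ln N$, so polynomial hardness requires growing $l$. In that regime, Bentert et al. [8] showed that deciding $K^*\le2$ is NP-hard. Hardt and Moitra [9] proved hardness of finding one rich subspace under the Small Set Expansion hypothesis. Our reduction starts from the sparse-vector theorem of Bhattiprolu, Guruswami, Lee and Ren [10]. It amplifies the gap by random combinations, in the manner of Feige and Reichman [11].

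**Online Covering.** Our algorithm combines weight doubling and rounding from online set cover [12] with candidates indexed by sets of past rounds [13]. Lower bounds for online set cover do not transfer directly, because a cluster need not fix its subspace when it is opened. We know of no earlier competitive analysis of rank-$l$ clustering for growing $l$. To force clusters to commit, we combine sparse parity checks [14] with the inequalities of Erdős [15] and Halász [16]. Separating one-dimensional from two-dimensional subspaces of a code is also the idea behind the gadget in [10].

## 3 Problem Setting

### 3.1 Notation and Definition

The arms are a list $x_1,\dots,x_N\in\mathbb R^d$ with $N\ge2$. A *clustering* is a partition of the list into parts of rank at most $l$. We write $K$ for its number of parts and $K^*$ for the minimum of $K$. The *total rank* of a clustering is the sum of the ranks of its parts. Tildes hide factors polylogarithmic in $N$, $l$ and $T$.

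An *online rule* assigns each arm permanently to a cluster, using only the arms seen so far and its own coins. It may know $N$. The list is fixed before the coins are tossed.

### 3.2 Stochastic Linear Bandits

Arm $x_i$ arrives in round $i$ and stays available. Playing $x$ yields $\langle x,\theta^*\rangle$ plus conditionally 1-sub-Gaussian noise, where $\|x\|,\|\theta^*\|\le1$. Regret over $T\ge N$ rounds is measured against the best available arm.

### 3.3 Cluster Sketch

CS-LB keeps, for each cluster $C$, the matrix $V_C=I+\sum xx^\top$, summed over the plays in $C$, and the ridge estimate $\hat\theta_C$. The index of $x\in C$ is
$$\langle x,\hat\theta_C\rangle+\beta_t\|x\|_{V_C^{-1}},\qquad \beta_t=1+\sqrt{l\ln(1+t/l)+2\ln(NT)}.$$
The *sentinel* of a cluster is its largest index. We recompute it whenever the cluster is played or receives an arm. Each round, CS-LB selects the cluster with the largest sentinel and plays its arm of largest index.

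With probability $1-1/T$,
$$\mathrm{Regret}(T)\le2\beta_T\sqrt{2lKT\ln(1+T/l)}.\tag{1}$$
This is Theorem 5.1 of [1], and its proof covers arriving arms. The clustering is independent of the noise, so the confidence bounds of [2] hold in all of the at most $N$ clusters. Every sentinel then dominates the means in its cluster, and the index of the played arm dominates every sentinel. Summing the confidence widths within each cluster gives (1).

## 4 Algorithm

### 4.1 Limitations of Existing Approaches

**First fit.** The warm-up of [1] puts each arm in the first cluster whose rank stays at most $l$. For $l\ge2$, it can open $\lceil N/l\rceil$ clusters when two suffice.

To see this, draw arms alternately from two hyperplanes of $\mathbb R^{l+1}$. Choose each arm outside the other hyperplane and outside the span of every existing cluster. By induction, the clusters are consecutive blocks of $l$ independent arms, with the last block possibly incomplete. No block spans either hyperplane, so the next choice is always possible.

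### 4.2 Online Cluster Warm-up

**Candidates.** A candidate is a set $I$ of at most $l$ arm indices. It represents the subspace $F_I=\mathrm{span}\{x_i:i\in I\}$ and carries a weight $w(I)$.

**Thresholds.** On creation, each candidate draws an independent exponential threshold of rate $\ln N$. It is *open* once its weight reaches that threshold.

> **Algorithm 1: Online Cluster Warm-up**
>
> Start with the single candidate $\emptyset$, of weight 1. For each arriving arm $x_i$:
> 1. Let $s_i$ be the total weight of the candidates with $x_i\in F_I$.
> 2. If one of them is open, put $x_i$ in that candidate's cluster. Otherwise put $x_i$ in a singleton cluster.
> 3. If $s_i<1$, call $x_i$ a *surprise* and process every existing candidate $I$. If $x_i\in F_I$, double $w(I)$. If $x_i\notin F_I$ and $|I|<l$, create $I\cup\{i\}$ with weight $w(I)/N$.

**Lemma 4.1.** *The number $S$ of surprises is at most $K^*(l+1+l\log_2N)$. The final total weight is at most $e(S+1)$.*

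## 5 Theoretical Results

The proofs are in the Appendix.

### 5.1 Cluster Analysis

**Theorem 5.1.** *On every list of arms, in any dimension, Algorithm 1 has $\mathbb E[K]=O(K^*l\log^2N)$.*

**Theorem 5.2.** *There is $c>0$ such that the following holds for all large $n$ and all $r\ge1$. Put $l=(n-1)r$. There is a distribution over lists of $N\le n^4r$ integer vectors in $\mathbb R^{nr}$ such that:*

1. *Every list has $K^*=O(n\log N)$.*
2. *Every online rule, even if allowed clusters of rank $l+r-1$, has total rank at least $cn^3r$ with probability at least $1-e^{-cn}$. In particular, it then opens at least $cn^2$ clusters.*

For $r=1$ the ratio is $\Omega(l/\log l)$ with $N=O(l^4)$, so Theorem 5.1 is tight up to logarithmic factors. Taking $r\approx l^{1-\varepsilon}$ gives ratio $\widetilde\Omega(l^\varepsilon)$ despite the extra rows.

Independent copies of the instance can be placed in orthogonal blocks of coordinates, and total rank adds over the blocks. The same ratio therefore holds in expectation for arbitrarily large $K^*$ and $d$, including the regime $d>l^2$ of [1].

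**Theorem 5.3.** *For all large $l$ and every deterministic online rule, there is a list of at most $l^4$ vectors in $\mathbb R^{l+1}$ with $K^*=O(l^{3/2}\log l)$ on which the rule opens $\Omega(l^3)$ clusters.*

### 5.2 Regret Analysis

**Theorem 5.4.** *CS-LB with Algorithm 1 has expected regret $\widetilde O(l^{3/2}\sqrt{K^*T})$. Conversely, let $l$ be large and $T=l^{50}$. For every online rule there is an instance with $K^*=O(l\log l)$ on which CS-LB has expected regret $\Omega(l^2\sqrt T)$.*

On the latter instance, an optimal clustering computed in advance gives regret $\widetilde O(l^{3/2}\sqrt T)$ by (1). We have not optimized the exponent 50.

### 5.3 Computation Analysis

Algorithm 1 may keep $N^{\Theta(l)}$ candidates. The next theorem shows that no efficient rule matches its guarantee, even offline.

**Theorem 5.5.** *Fix $\varepsilon\in(0,1/2)$. In each row below, no randomized polynomial-time algorithm distinguishes lists in $\mathbb Z^{l+1}$ satisfying the first column from lists with $K^*\ge(1-\varepsilon)N/l$.*

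| Few clusters suffice | Value of $N/l$ | Assumption |
|---|---|---|
| $K^*\le N^\varepsilon$ | at least $N^{1-\varepsilon}$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| $K^*\le2$ | any large integer constant | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| $K^*=O(\log\log N)$ | at least $N^{1-\varepsilon}$ | $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{n^\delta})$ |
| $K^*\le2$ | $N^{\Omega(1/\log\log N)}$ | $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{n^\delta})$ |

Thus the worst-case count $\lceil N/l\rceil$ of [1] is asymptotically optimal among efficient warm-ups, including its leading constant, even on highly clusterable arms.

## 6 Hard Instances

We describe the idea for $r=1$, where a full cluster is a hyperplane of $\mathbb R^n$. Each arm is a random combination of three kinds of generators:

- the rows of a sparse matrix $H$ whose nonzero kernel vectors all have large support;
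- the coordinate vectors marked so far, with one random coordinate marked per phase;
- two fresh random sign vectors.

To contain many such arms, a cluster needs all its normals to lie in $\ker H$ and to vanish on the marked coordinates. A cluster with two independent normals contains only an $O(n^{-2})$ fraction of the arms. A cluster committed to one normal can contain an $O(n^{-1})$ fraction, but each new mark ruins it with constant probability. Over $n/2$ phases, either strategy needs $\Omega(n^2)$ clusters. With all marks known in advance, $O(n\log n)$ hyperplanes suffice.

## 7 Conclusion

Online clustering extends CS-LB to arriving arms. It costs a factor $\widetilde\Theta(l)$ in clusters and $\widetilde\Theta(\sqrt l)$ in regret, and the optimal cluster ratio requires randomness. In polynomial time, the worst-case cluster count of [1] cannot be improved.

Our lower bounds concern permanent partitions into low-rank clusters and do not apply to arbitrary bandit algorithms. We have not determined the exact deterministic ratio, the ratio for constant $K^*$, or the ratio when the sketch may be larger by a constant factor.

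## A Supplementary Proof

### A.1 Notation in Proof

Throughout, $n$ is sufficiently large. A *sign vector* is an element of $\{\pm1\}^n$. A *random combination* of a list of generators has independent coefficients, uniform in $[Q]=\{1,\dots,Q\}$. Conditioning on all coefficients but one gives the following fact.

**(F)** If some generator is not orthogonal to a subspace $U$, then the random combination is orthogonal to $U$ with probability at most $1/Q$.

### A.2 Technical Lemmas

**Lemma A.1.** *There is a constant $\gamma\in(0,1)$ and a nonnegative integer matrix $H$ with $n$ columns, each summing to 3, such that:*

1. *Every nonzero vector in $\ker H$ has more than $\gamma n$ nonzero entries.*
2. *The set $\{Ha:a\in\{0,1\}^n\}$ has at most $2^{n/4}$ elements.*

*Proof.* Take $h=\lceil n/100\rceil$ rows, and let each column be a sum of three independent uniform standard basis vectors. Each $Ha$ is a nonnegative integer vector with sum at most $3n$. There are at most $\binom{3n+h}{h}\le(301e)^h\le2^{n/4}$ such vectors.

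Suppose a kernel vector has support of size $s\le\gamma n$. Every row meeting the support meets at least two of its columns. Hence at least $3s/2$ of the $3s$ draws for these columns repeat an earlier row among those draws. The probability that this happens for some set of $s$ columns is at most
$$\binom ns2^{3s}(3s/h)^{3s/2}\le\Big(8e\cdot300^{3/2}\sqrt{s/n}\Big)^s.$$
For small $\gamma$ this is at most $4^{-s}$, and the sum over $s\ge1$ is less than 1. ∎

Fix this $H$, and let $m$ be the largest even integer at most $\gamma n/2$. For $J\subseteq[n]$ put
$$Z_J=\{z\in\ker H: z_j=0\text{ for all }j\in J\}.$$
The *base generators* of $J$ are the rows of $H$ and the vectors $e_j$ for $j\in J$. They span $Z_J^\perp$.

The next lemma is a form of the Erdős and Halász inequalities. We include the standard Hölder argument (see [17]).

**Lemma A.2.** *Let $k\in\{1,2\}$, and let $U\subseteq\ker H$ be a rational subspace of dimension at least $k$. A uniform sign vector is orthogonal to $U$ with probability at most $m^{-k/2}$.*

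*Proof.* Write $k$ independent integer vectors of $U$ as the columns of a matrix with rows $a_1,\dots,a_n\in\mathbb Z^k$. By Lemma A.1, deleting at most $\gamma n$ rows leaves rank $k$. We can therefore choose disjoint index sets $B_1,\dots,B_m$, each giving a basis of $\mathbb R^k$. Fourier inversion and Hölder's inequality give
$$\Pr\Big[\sum_i\xi_ia_i=0\Big]=\int_{[0,1]^k}\prod_i\cos(2\pi\langle a_i,u\rangle)\,du\le\prod_{b=1}^m\Big(\int_{[0,1]^k}\prod_{i\in B_b}\cos^m(2\pi\langle a_i,u\rangle)\,du\Big)^{1/m}.$$
A nonsingular integer matrix preserves the uniform measure on the torus. So each integral on the right equals $\big(2^{-m}\binom m{m/2}\big)^k\le m^{-k/2}$. ∎

**Lemma A.3.** *Let $|J|\le n/2$ and $q\in\{2,3\}$. Suppose each of $N$ vectors lies in the span of the base generators of $J$ and $q$ sign vectors of its own. Then there is a set of at most $1+5(25n)^{q/2}\ln N$ nonzero vectors such that each of the $N$ vectors is orthogonal to one of them.*

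*Proof.* Draw $a$ uniformly among the 0/1 vectors vanishing on $J$. Draw $a'$ uniformly among such vectors with $Ha'=Ha$. Then $z=a-a'$ lies in $Z_J$, and
$$\Pr[z=0]\le2^{n/4}/2^{n-|J|}\le2^{-n/4}.$$

Fix any sign vectors $\xi^1,\dots,\xi^q$ and put $Y=(\langle\xi^j,a\rangle)_{j\le q}$. Each entry of $Y$ has variance at most $n/4$. By Chebyshev's inequality, with probability at least $1/2$ every entry is within $2\sqrt n$ of its mean. This box has at most $(25n)^{q/2}$ integer points. Since $a$ and $a'$ are independent and identically distributed given $Ha$,
$$\Pr[z\perp\xi^1,\dots,\xi^q]=\mathbb E\sum_y\Pr[Y=y\mid Ha]^2\ge\sum_y\Pr[Y=y]^2\ge\tfrac14(25n)^{-q/2}.$$

So for each of the $N$ vectors, $z$ is nonzero and orthogonal to it with probability at least $p=\frac15(25n)^{-q/2}$. After $\lfloor p^{-1}\ln N\rfloor+1$ independent draws, the expected number of vectors missed is less than 1. ∎

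**Lemma A.4** (Linial and Radhakrishnan [18]). *If $k$ hyperplanes cover $\{\pm1\}^n$ and none is redundant, then each of their normals has at most $2k$ nonzero entries.*

The statement in [18] also asks that every variable occur in some hyperplane. This can be arranged by deleting unused variables.

**Lemma A.5** ([10, Theorem 1.1]). *Given a rational subspace $Z\subseteq\mathbb R^n$ and an integer $s\ge1$, consider two cases:*

- *YES: some nonzero vector of $Z$ has at most $s$ nonzero entries.*
- *NO: every nonzero vector of $Z$ has at least $gs$ nonzero entries.*

*If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes them, for any constant $g>1$. If $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{n^\delta})$, the same holds for $g=n^{c_0/\log\log n}$ with some constant $c_0>0$.*

### A.3 Proof of Lemma 4.1 and Theorem 5.1

Fix a part of an optimal clustering. We follow one candidate $I$ through the surprises in that part, starting from $I=\emptyset$.

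- If the surprise $x_i$ is outside $F_I$, then $|I|<l$, because the part has rank at most $l$. We move to $I\cup\{i\}$, which divides the followed weight by $N$. This happens at most $l$ times.
- If $x_i\in F_I$, then $w(I)\le s_i<1$, and $w(I)$ doubles.

No candidate's weight ever decreases. Just before the $j$-th surprise of the second kind, the followed weight is therefore at least $2^{j-1}N^{-l}$. It is also less than 1, so $j\le1+l\log_2N$. Summing over the parts bounds $S$.

A surprise changes the total weight from $w$ to at most $(1+1/N)w+1$. Since $S\le N$, the final total is at most $(1+1/N)^S(S+1)\le e(S+1)$. This proves Lemma 4.1.

Every cluster is a singleton or lies in some $F_I$, so the output is a clustering. The weights do not depend on the thresholds. A candidate of final weight $w$ opens with probability at most $w\ln N$. An arm with $s_i\ge1$ finds no open candidate with probability $N^{-s_i}\le1/N$. Hence
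$$\mathbb E[K]\le e(S+1)\ln N+S+1=O(K^*l\log^2N).\qquad∎$$

### A.4 Proof of Theorem 5.2

**Construction.** Put $\Lambda=m^3r/8$ and $Q=24\Lambda$, and identify $\mathbb R^{nr}$ with the $n\times r$ matrices. Start with $J=\emptyset$ and run $\lfloor n/2\rfloor$ phases. Each phase adds an independent uniform element of $[n]$ to $J$ and then presents $4\Lambda$ independently generated arms $vy^\top$. Here $y$ is uniform in $[Q]^r$, and $v$ is a random combination of the base generators of $J$ and two fresh uniform sign vectors. In total, $N\le n^4r$.

**The optimum.** Apply Lemma A.3 to the vectors $v$, with $q=2$ and the final $J$. Each resulting $z$ gives a subspace $\{X:z^\top X=0\}$ of dimension $l$. These subspaces contain all the arms, so $K^*=O(n\log N)$.

**Types of clusters.** Fix the coins of the rule. For a cluster, let $W$ be the orthogonal complement of its span. This is a rational space of matrices. It only shrinks over time, and it is never zero because ranks are at most $nr-1$. An arm $vy^\top$ lies in the span exactly when $v$ is orthogonal to $Wy=\{My:M\in W\}$.

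Call the cluster *active* if all columns of all matrices in $W$ lie in $Z_J$. Call it *live* if it is active and $\dim Wy\le1$ for every $y\in\mathbb R^r$. Both properties persist until the phase ends. Lemma A.1 gives $\dim\ker H\le n-m$, so an active cluster has rank at least $mr$.

Conditional on the past, we bound the probability that the next arm lies in a given cluster's span.

- *Inactive: at most $2/Q$.* Some base generator $b$ and some $M\in W$ have $b^\top M\ne0$. Then $b^\top My\neq0$ except with probability $1/Q$, and (F) applies. This bound also covers the zero subspace.
- *Active but not live: at most $m^{-2}+3/Q$.* For some $M,M'\in W$, a $2\times2$ minor of $[My,M'y]$ is a nonzero quadratic in $y$. By the Schwartz–Zippel lemma, $\dim Wy\ge2$ except with probability $2/Q$. Apply Lemma A.2 to both sign vectors, and then (F).
- *Live: at most $m^{-1}+2/Q$.* Here $Wy\ne0$ except with probability $1/Q$. Apply Lemma A.2 with $k=1$ to both sign vectors, and then (F).

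**Each phase needs many live clusters.** Suppose the total rank is less than $\Lambda$ and at most $m/4$ clusters are live. There are then at most $\Lambda$ spans, counting the zero subspace, and at most $\Lambda/(mr)=m^2/8$ active clusters. The next arm lies in one of the spans with probability at most
$$\frac{3\Lambda}{Q}+\frac{m^2}{8}\cdot\frac1{m^2}+\frac m4\cdot\frac1m=\frac12.$$
Otherwise it raises the total rank, wherever it is placed.

If both suppositions hold at the end of a phase, they held throughout it, and fewer than $\Lambda$ of its $4\Lambda$ arms raised the total rank. By the Azuma–Hoeffding inequality, this has probability at most $e^{-\Lambda/2}$. So, except with probability $ne^{-\Lambda/2}$, either the total rank reaches $\Lambda$ or every phase ends with more than $m/4$ live clusters.

**New marks ruin live clusters.** In a live cluster, all nonzero matrices of $W$ have the same set of nonzero rows. Indeed, suppose row $j$ of $M$ is nonzero and $M'\ne0$. Choose $y$ with $(My)_j\ne0$ and $M'y\ne0$. These two vectors are parallel, so row $j$ of $M'$ is nonzero.

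By Lemma A.1, this common set has more than $\gamma n$ elements. If the next element added to $J$ belongs to it, the cluster is never active again. We then call the cluster *ruined*.

At each change of phase, the expected fraction of live clusters ruined is at least $\gamma$, conditional on the past. So with conditional probability at least $\gamma/2$, at least a $\gamma/2$ fraction is ruined. (We count this event as occurring if no cluster is live.) By Azuma–Hoeffding, it occurs at least $\gamma n/8$ times, except with probability $e^{-\Omega(n)}$.

No cluster is ruined twice, and each ruined cluster has rank at least $mr$. With probability $1-e^{-\Omega(n)}$, the total rank is therefore at least
$$\min\Big\{\Lambda,\ \frac{\gamma n}8\cdot\frac\gamma2\cdot\frac m4\cdot mr\Big\}=\Omega(n^3r).\qquad∎$$

### A.5 Proof of Theorem 5.3

Put $n=l+1$ and $J=\emptyset$. A cluster with orthogonal complement $W\subseteq\mathbb R^n$ is *active* if $W\subseteq Z_J$, and *live* if also $\dim W=1$. Repeat the following until there are $m^3/4$ clusters or $|J|=\lfloor n/2\rfloor$.

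*Case 1: at least $m^2/4$ clusters are live.* By Lemma A.1 and averaging, some coordinate is nonzero in at least a $\gamma$ fraction of their normals. It is not yet in $J$, and we add it. Those clusters are never live again.

*Case 2: fewer than $m^2/4$ clusters are live.* For two uniform sign vectors, Lemma A.2 bounds the expected number of active clusters with $W$ orthogonal to both. This number is less than
$$\frac{m^2}4\cdot\frac1m+\frac{m^3}4\cdot\frac1{m^2}=\frac m2.$$
Fix $\xi^1,\xi^2$ leaving fewer than $m/2$ such clusters, and choose a nonzero normal for each. These normals have more than $\gamma n>m$ nonzero entries. Their hyperplanes cannot cover the cube, since a minimal subcover would contradict Lemma A.4. So some sign vector $\xi^3$ is orthogonal to none of them.

The span of $\xi^1,\xi^2,\xi^3$ and the base generators is now contained in no cluster's span. It therefore contains a nonzero integer vector outside all cluster spans. Present that vector.

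Every arm raises the total rank, so the process ends with $N\le lm^3/4\le l^4$. At that point,
$$K\ge\min\{m^3/4,\ \lfloor n/2\rfloor\gamma m^2/4\}=\Omega(l^3).$$
Lemma A.3 with $q=3$ gives $K^*=O(l^{3/2}\log l)$. Since the rule is deterministic, the list can be fixed in advance. ∎

### A.6 Proof of Theorem 5.4

The upper bound follows from (1), Theorem 5.1 and Jensen's inequality.

For the lower bound, take the list of Theorem 5.2 with $r=1$. Its vectors have norm at most $n^{3/2}Q^2\le B:=l^8$. Divide them by $B$, and append one last arm $e_0$, a unit vector in a new coordinate. Then $K^*=O(l\log l)$. Set $\theta^*=\Delta e_0$ with $\Delta=l^2/\sqrt T=l^{-23}$, and let the noise be zero.

With probability at least $1/2$, the total rank without $e_0$ is $\Omega(l^3)$. We show that the regret is then $\Omega(l^2\sqrt T)$. Averaging over the list yields a fixed instance.

If $e_0$ is played fewer than $T/2$ times, the regret is at least $(T/2-N)\Delta$, which suffices. Otherwise consider its last play. Its index then is at most $\Delta+\beta_T\sqrt{2/T}\le2\Delta$, so every sentinel is at most $2\Delta$.

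Let $n_C$ count the earlier plays of arms other than $e_0$ in cluster $C$. These arms have estimated reward zero. The sentinel of $C$ was computed from the current $V_C$ at a time at least $n_C$. Hence
$$\|x\|_{V_C^{-1}}\le2\Delta/\beta_{n_C}\le2\Delta\qquad\text{for all }x\in C\setminus\{e_0\}.\tag{2}$$

Suppose $C\setminus\{e_0\}$ has rank $\rho\ge1$. Its span is invariant under $V_C$, with eigenvalues $\mu_1,\dots,\mu_\rho\in[1,1+T]$. Let the columns of $X$ be $\rho$ independent arms from it. Since $BX$ is an integer matrix, $\det(X^\top X)\ge B^{-2\rho}$. Hadamard's inequality and (2) give
$$\frac{\det(X^\top X)}{\prod_j\mu_j}=\det(X^\top V_C^{-1}X)\le(2\Delta)^{2\rho}.$$
Thus $\prod_j\mu_j\ge(l^{30}/4)^\rho>(2\sqrt{1+T})^\rho$, which forces at least half of the $\mu_j$ to be at least 2. Summing the square of (2) over the plays,
$$n_C\cdot\frac{4\Delta^2}{\beta_{n_C}^2}\ge\sum_j\Big(1-\frac1{\mu_j}\Big)\ge\frac\rho4.$$
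In particular $n_C\ge1/(16\Delta^2)\ge l$, so $\beta_{n_C}^2\ge l\ln2$. Substituting back gives $n_C\ge\rho\,l\ln2/(16\Delta^2)$. The regret is therefore at least
$$\Delta\Big(\sum_Cn_C-N\Big)=\Omega(l^4/\Delta)=\Omega(l^2\sqrt T).\qquad∎$$

### A.7 Proof of Theorem 5.5

**Reduction.** Take an instance of Lemma A.5 with $g\ge2$, and write $Z=\ker G$ for an integer matrix $G$. We may assume $gs\le n$, since otherwise the NO case means $Z=0$. For integers $k\ge1$ and $\kappa\ge2$, set
$$l=nk-1,\quad N=\kappa l,\quad u=\lceil4\varepsilon^{-1}\ln(e\kappa)\rceil,\quad h=\lceil un/(gs)\rceil,\quad Q=3^u.$$
Draw $N$ independent arms in $(\mathbb R^n)^k$. Each of the $k$ blocks of an arm is an independent random combination of the rows of $G$ and $h$ freshly and uniformly sampled standard basis vectors.

**NO case.** Fix a nonzero $z\in\mathbb R^{nk}$ and one of its nonzero blocks. If that block is outside $Z$, some row of $G$ is not orthogonal to it. If it is in $Z$, the sampled coordinates miss its support with probability at most $e^{-u}$. By (F), an arm is orthogonal to $z$ with probability at most $2e^{-u}$.

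A cluster with at least $(1+\varepsilon)l$ arms contains $l$ arms whose span includes $j=\lceil\varepsilon l\rceil$ other arms. That span is a proper subspace. Conditioning on the $l$ arms, we see that such a cluster exists with probability at most
$$\binom Nl\binom Nj(2e^{-u})^j\le(e\kappa)^{2l}\big(2(e\kappa)^{-4}\big)^l<0.1.$$
Outside this event, $K^*\ge N/((1+\varepsilon)l)\ge(1-\varepsilon)N/l$.

**YES case.** Placing the sparse vector in each block in turn gives the normals of $k$ hyperplanes. For each block independently, the sampled coordinates miss the vector's support with probability at least $(1-s/n)^h\ge e^{-4u/g}$. In that event the arm lies in the corresponding hyperplane. Suppose
$$\kappa\,(1-e^{-4u/g})^k\le0.1.\tag{3}$$
By Markov's inequality, with probability at least $0.9$ at most $l$ arms lie in none of the hyperplanes. These form one more cluster, so $K^*\le k+1$.

**Parameters.** We satisfy (3) for each row of the table, using $1-e^{-4u/g}\le4u/g$ in the last three.

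1. Take $k=n$ and $\kappa=n^{\lceil2/\varepsilon\rceil}$, so that $k+1\le l\le N^\varepsilon$. Since $u=O(\log n)$, a large constant $g$ gives $e^{-4u/g}\ge n^{-1/2}$. The left side of (3) is then at most $\kappa e^{-\sqrt n}$.
2. Take $k=1$, a constant $\kappa$, and $g=40u\kappa$.
3. Take $g=n^{c_0/\log\log n}$ and $\kappa=n^{\lceil2/\varepsilon\rceil}$. Since $4u/g\le g^{-1/2}$, some $k=O(\log\log n)$ suffices, and again $l\le N^\varepsilon$.
4. Take the same $g$, with $k=1$ and $\kappa=\lfloor\sqrt g\rfloor$. Here $u=O(\log g)$, so $4u\kappa/g\to0$.

In each case the reduction runs in polynomial time and errs with probability at most $0.1$. A distinguishing algorithm would therefore contradict Lemma A.5. ∎
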